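# Instance-Optimal Private IDF Computation in Federated Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parties that classify text against a federated database need a common vector of inverse document frequencies (IDFs), and releasing it must not expose any single document. We determine the accuracy that pure differential privacy allows for this task, on every corpus and up to absolute constants in the error and the privacy budget. The answer is an explicit function of the sorted word counts. One mechanism attains it without knowing these counts, and no mechanism improves on it even if given their approximate values. We also give an efficient mechanism, for pure or approximate privacy, that improves the utility theorem of Schoppmann, Gascón and Balle and removes its assumptions.

## 1. Introduction

Organizations that want to run a nearest neighbors classifier on the union of their document collections must first agree on a feature map. For TF-IDF features this step already raises a privacy problem, since the weight of a word depends on the documents of all parties. Schoppmann, Gascón & Balle (2018) proposed to compute a differentially private (DP) version of the weights once, inside a multi-party computation (MPC), and to publish it.

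Their mechanism selects $L$ frequent words from a vocabulary of size $V$, perturbs their counts, and gives a default count to all other words. Each of its $2L$ steps spends budget $\varepsilon_0$. For $m$ documents, their Theorem 3 states that with high probability the IDF vector $\phi$ and its release $\tilde\phi$ satisfy

$$\frac{\|\phi-\tilde\phi\|_1}{\|\phi\|_1}\le\tilde O\left(\frac LV\frac1{\varepsilon_0m}+\Big(1-\frac LV\Big)\log m\right).\tag{1}$$

The documents must be i.i.d., and $m$ must be at least of order $1/(\varepsilon_0(p_L-p_{L+1})^2)$, where $p_L$ is the $L$th largest word probability. The first term hides a factor $1/p_L$, and the second grows with $m$. In this paper we find the best bound that can be given in terms of word frequencies.

**Contributions.** Our main result is a formula $\Phi$ for the optimal error of pure DP on each corpus, with matching upper and lower bounds (Theorems 3 and 4). It requires no sampling model, frequency gap or limit on document length. The mechanism attaining it inspects individual documents. We prove that this is necessary: every mechanism that sees only the word counts loses a factor $\Omega(\log V)$ on some corpora (Theorem 5).

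The optimal mechanism takes exponential time. We therefore also give a simple mechanism that works on aggregated counts. It has no parameter $L$, meets (1) for all $L$ at once, and replaces $\log m$ by a quantity that stays bounded as $m$ grows (Theorem 2 and Corollary 1).

## 2. Distributed IDF Computation

The union of the parties' datasets is a corpus $Z=(x_1,\dots,x_m)$. A document is an arbitrary subset of the vocabulary $\mathcal V$, identified with its indicator vector. Let $c_v$ be the number of documents containing $v$, and put $a_v=c_v+1$. The smoothed IDF of $v$ is $\phi_v=\log((m+1)/a_v)+1$, so $\|\phi\|_1\ge V$. A mechanism outputs estimates $\tilde a_v>0$, and its error is

$$\|\phi-\tilde\phi\|_1=\sum_v|\log(\tilde a_v/a_v)| .$$

In the analysis we number the words so that $a_1\le\dots\le a_V$, and call this sequence the *profile* of $Z$. Rank 1 is thus the rarest word. Logarithms are natural, and $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. We write $\mathrm{clip}_I$ for projection onto an interval $I$.

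**Privacy Requirements.** Corpora are neighbors if they differ by the replacement of one document. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(Z)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(Z')\in E]+\delta$ for all neighbors and events. It is $\varepsilon$-DP, or pure, if $\delta=0$. We use the Laplace mechanism, adaptive composition and group privacy (Dwork & Roth, 2014).

We also use three facts about zero-concentrated DP (zCDP; Bun & Steinke, 2016). Adding standard Gaussian noise to a vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/2$-zCDP. The zCDP parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Accuracy Benchmark.** For a budget $\theta$, let $\mathcal N_\theta(Z)$ be the set of corpora with $m$ documents whose profile $a'$ satisfies

$$a_r/2\le a'_r\le 2a_r+1/\theta\quad\text{for all }r .$$

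We compete with the best $\theta$-DP mechanism designed for $\mathcal N_\theta(Z)$. This competitor knows the profile approximately, but not which word has which rank.

## 3. Private Feature Extraction

This section presents the efficient mechanism. Throughout the paper $\theta\in(0,1]$, and we work with rescaled counts

$$z_v=1+\theta c_v\ \ge\ \max\{1,\theta a_v\}.$$

**Differentially Private IDF Computation.** The logarithm of a small count is very sensitive. We therefore shift all counts by the least amount $w$ that gives the whole vector of logarithms sensitivity $O(\theta)$. A first round of noise produces pilot estimates, which determine the noise scales of a second round.

**Algorithm 1: Shifted IDFs**

*Input:* counts $c_v$; public $\theta$ and $q\in\{1,2\}$. The variables $\xi_v,\xi'_v$ are independent, standard Laplace if $q=1$ and standard Gaussian if $q=2$.

1. Let $w$ be the least $w\ge0$ with $\sum_v(z_v+w)^{-q}\le1$, and put $u_v=z_v+w$.
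2. Release $g_v=u_v\exp(\xi_v/4)$.
3. Put $G=\sum_vg_v^{-q/(q+1)}$ and $\sigma_v=g_v^{1/(q+1)}G^{1/q}$. Release $y_v=u_v+\sigma_v\xi'_v$.
4. Output $\tilde a_v=\mathrm{clip}_{[1,m+1]}(\max\{y_v,\sigma_v\}/\theta)$.

The algorithm uses $O(V)$ real operations and one search for the root of a monotone function. Its only private input is the sum of the parties' count vectors, as in the MPC setup of Schoppmann et al.

**Theorem 1 (Privacy).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/e$. Algorithm 1 is $\varepsilon$-DP for $q=1$ and $\theta=\varepsilon/10$. It is $(\varepsilon,\delta)$-DP for $q=2$ and $\theta=\varepsilon/(15\sqrt{\log(1/\delta)})$.*

**Utility Analysis.** The next bound charges each word according to its own rank and count. Proofs for this section are in Appendix A.

**Theorem 2 (Utility).** *On every corpus, Algorithm 1 satisfies*

$$\mathbb E\|\phi-\tilde\phi\|_1\lesssim\sum_r\log\Big(1+\min\Big\{m,\frac{r^{1/q}}{\theta a_r}\Big\}\Big)+\Big(\sum_r(\theta a_r+r^{1/q})^{-\frac q{q+1}}\Big)^{\frac{q+1}q}.$$

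**Corollary 1.** *Let $a_{(L)}$ be the $L$th largest of the $a_v$. On every corpus,*

$$\mathbb E\frac{\|\phi-\tilde\phi\|_1}{\|\phi\|_1}\lesssim\min_{1\le L\le V}\left\{\frac LV\frac{L^{1/q}}{\theta a_{(L)}}+\Big(1-\frac LV\Big)\log\Big(1+\min\Big\{m,\frac{(V-L)^{1/q}}\theta\Big\}\Big)\right\}.$$

To compare with (1), give both mechanisms the same total budget. Theorem 2 of Schoppmann et al. uses either basic or advanced composition. Taking $q=1$ or $q=2$ respectively gives $\theta\gtrsim\varepsilon_0L^{1/q}$. In their model $a_{(L)}\gtrsim mp_L$ with high probability for large $m$, so our first term is at most a constant times theirs. Our second term is bounded independently of $m$.

The standard median trick gives failure probability $\beta$ in place of an expectation. Run $O(\log(1/\beta))$ copies with $\theta$ divided accordingly, and return the output whose median $\ell_1$ distance to the others is smallest.

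## 4. Optimal Feature Extraction

We now restrict to pure DP. For $0\le k\le V$ define

$$\kappa_k=\max\Big\{\min\{k,j-k\}:\ k\le j\le V,\ \log\binom jk\ge2\theta a_j\Big\},$$

with $\kappa_k=0$ if there is no such $j$. Let $\Phi_\theta(Z)=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where

$$\Psi_1=\sum_r\log\Big(1+\frac1{\theta a_r}\Big),\qquad \Psi_2=\sum_r\min\Big\{1,\frac r{\theta a_r}\Big\},$$

$$\Psi_3=\sum_{k=1}^{V-1}\kappa_k\log\frac{a_{k+1}}{a_k},\qquad \Psi_4=\Big(\sum_{r\le\log(\theta a_1)}\frac1{\sqrt{\theta a_r}}\Big)^2 .$$

Ranks always range over $1,\dots,V$. The term $\Psi_1$ accounts for counts below the resolution $1/\theta$, and $\Psi_2$ for noise of size $r/\theta$ at rank $r$. In $\Psi_3$, the number $\kappa_k$ measures how many words are necessarily misplaced when selecting the $k$ rarest ones. The term $\Psi_4$ is always less than 1, and matters only when every word is frequent.

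### 4.1. Matching Bounds

**Theorem 3 (Upper bound).** *There is an absolute constant $C\ge8$ such that for all $m$, $V$ and $0<\varepsilon\le1$, Algorithm 2 below with $\theta=\varepsilon/C$ is $\varepsilon$-DP, and on every corpus $Z$,*

$$\mathbb E\|\phi-\tilde\phi\|_1\lesssim\Phi_\theta(Z).$$

**Theorem 4 (Lower bound).** *Let $1/m\le\theta\le1/8$. For every corpus $Z$ and every $\theta$-DP mechanism, there is a corpus in $\mathcal N_\theta(Z)$ on which the expected error is $\gtrsim\Phi_\theta(Z)$.*

Every $Z'\in\mathcal N_\theta(Z)$ has $\|\phi(Z')\|_1\le\|\phi(Z)\|_1+V\log2\le2\|\phi(Z)\|_1$. The two theorems therefore also apply to the relative error in (1).

**Corollary 2.** *Let $C/m\le\varepsilon\le1$ and $\theta=\varepsilon/C$. On every corpus $Z$, Algorithm 2 has expected relative error $O(\Phi_\theta(Z)/\|\phi(Z)\|_1)$. Every $\theta$-DP mechanism has expected relative error $\Omega(\Phi_\theta(Z)/\|\phi(Z)\|_1)$ somewhere in $\mathcal N_\theta(Z)$.*

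Call a mechanism *count-based* if its output distribution depends only on $(c_v)_v$. Algorithm 1 and the mechanism of Schoppmann et al. are count-based. Such mechanisms obey a stronger lower bound.

**Theorem 5.** *Suppose $\varepsilon\le1/8$, $\sum_v1/a_v\le\varepsilon/8$ and $2a_V\le m$. Every count-based $\varepsilon$-DP mechanism has expected error $\gtrsim\varepsilon^{-1}(\sum_va_v^{-1/2})^2$ somewhere in $\mathcal N_\varepsilon(Z)$.*

### 4.2. The Mechanism

For any $W$ we have $z_v=\max\{z_v,W\}\min\{z_v,W\}/W$. We take $W$ close to the shift $w$ and estimate the two factors separately.

**Algorithm 2: Optimal IDFs**

*Input:* corpus $Z$; public $\theta$. All noise variables are independent standard Laplace.

1. Run Steps 1 and 2 of Algorithm 1 with $q=1$. Let $\rho_v$ be the rank of $g_v$ in increasing order.
2. Release $W=\max\{1,w+\xi_W\}$ and $\Gamma=\max\{1,\min_vz_v+\xi_\Gamma\}$.
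3. Using $g$ and $\Gamma$, release estimates $y_v$ of $z_v$, with error scales $\sigma_v$ (Appendix B.2).
4. Release a partition of $\mathcal V$ into blocks and a noisy median of $z$ on each block (Appendix B.3). Let $\tilde\mu_v$ be the value released for the block of $v$.
5. Output $\tilde a_v=\max\{y_v,\sigma_v,W\}\cdot\mathrm{clip}_{[1,W]}(\tilde\mu_v)/(\theta W)$.

Steps 3 and 4 both work at many scales, each of which could use up a budget of order $\theta$. For instance, Laplace noise of scale $\rho_v$ on each $z_v$ would cost $\theta\sum_r1/r$.

To avoid this, we round the counts at random and discard outcomes whose likelihood reacts strongly to deleting a few documents. Few outcomes are discarded, because a fixed document correlates only weakly with independent rounding errors. We then apply a likelihood envelope in the sense of Fitzsimons (2026). Two nearby corpora share a large subcorpus, so stability under deletions is enough to bound the mass of the envelope. Appendix B proves Theorems 3 to 5.

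## 5. Examples

We evaluate the bounds under pure DP on three families of profiles. Here $\varepsilon$ is fixed, constants may depend on it, and $V\to\infty$. With $\varepsilon_0=\varepsilon/(2L)$ and the hidden factor restored, the first term of (1) has order $L^2/(Vmp_L)$.

**Power Laws.** Fix $\alpha>0$. Suppose that $a_{(j)}=\Theta(mj^{-\alpha})$ and $m=\Theta(V^\alpha)$. Then (1) is $\Omega(\log V)$ for every $L$. Since $\kappa_k\le V-k$, we have $\Psi_3\le\sum_r\log(a_r/a_1)=O(V)$, and so $\Phi_\theta=O(V)$. As $\|\phi\|_1=\Theta(V\log V)$, Theorem 3 gives relative error $O(1/\log V)$.

**One Rare Word.** Let $m\ge V^4$. Suppose one word has count $\Theta(m/V^2)$ and all others have count $\Theta(m)$. Then (1) is $\Omega(V^3/m)$ for every $L$. Both of our mechanisms achieve $O(V/m)$.

**Many Scales.** Let $\varepsilon=1/8$, $a_r=\lceil V^{-1/4}(r+\sqrt V)^2\rceil$ and $m=2a_V$. Since $a_j\ge jV^{1/4}$, all $\kappa_k$ vanish for large $V$, and $\Phi_\theta=O(V^{1/4}\log V)$. Also $\sum_r1/a_r\le V^{-1/4}$, so Theorem 5 gives error $\Omega(V^{1/4}\log^2V)$ for every count-based mechanism. The estimate of $\Phi_\theta$ holds throughout $\mathcal N_\varepsilon(Z)$. Hence no count-based mechanism satisfies Theorem 3.

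## 6. Related work

The closest work is that of Schoppmann et al. (2018), whose theorem numbers we use. An extended version appeared as Schoppmann et al. (2020). Their selection step belongs to the literature on private top-$k$ selection (Bafna & Ullman, 2017; Durfee & Rogers, 2019).

Document counts are one-way marginals, so they can be released with additive error $O(V/\varepsilon)$ (Steinke & Ullman, 2016). General query release, with additive error (Fitzsimons, 2026) or mixed relative and additive error (Ghazi et al., 2025), applies too. These guarantees have one additive term for all words and do not adapt to the profile.

Our benchmark combines the permutation neighborhoods of Orlitsky & Suresh (2015) with multiplicative and additive neighborhoods like those of Feldman et al. (2024) and Ye et al. (2025). Those papers estimate a distribution from one sample per record, whereas a document may contain the entire vocabulary. Lebeda & Wu (2026) remove the cost of composing over scales in a different problem, where a record affects one path of a public tree.

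Several ingredients are borrowed. Choosing noise scales from pilot estimates goes back to Xiao et al. (2011), and perturbing shifted logarithms appears in Haney et al. (2017). Li et al. (2014) choose a partition privately and then measure its parts. The likelihood envelope, and its analysis over radii spaced by $1/\varepsilon$, are taken from Fitzsimons (2026), with antecedents in Borgs et al. (2018) and Asi & Duchi (2020). We add the restriction to outcomes stable under deletion, and the analysis across scales. Our lower bounds use packing arguments in the style of Hardt & Talwar (2010) and the averaging over multiplicities of Bhaskara et al. (2012). Lemma 10 is an $\ell_1$ analogue of the van Trees inequality.

## 7. Conclusion

Under pure DP, the error of IDF release is determined up to constants by $\Phi_\theta$. Our optimal mechanism is not efficient, and we have not optimized its constants. Attaining $\Phi_\theta$ in polynomial time remains open, and by Theorem 5 this requires more input than the aggregated counts. For approximate DP we have improved the upper bound but make no claim of optimality.

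## A. Details from Section 3

### A.1. Proof of Theorem 1

We first collect the properties of the shift.

**Lemma 1.** *Replacing one document changes $w$ by at most $\theta$. Moreover $u_r\ge r^{1/q}$ for all $r$, and $w^q\le4\sum_r\min\{1,r^{1/q}/z_r\}$.*

*Proof.* Each $z_v$ changes by at most $\theta$, so $w+\theta$ is feasible for a neighbor. The second claim follows from $ru_r^{-q}\le\sum_vu_v^{-q}\le1$. If $w>0$ then $\sum_r(w/u_r)^q=w^q$. Ranks $r\le w^q/2$ contribute at most $w^q/2$ to this sum. For the other ranks, $(w/u_r)^q\le w/u_r\le2\min\{1,r^{1/q}/z_r\}$. □

For neighbors we have $|u_v-u'_v|\le2\theta$. Convexity of $1/x$ gives $|\log u_v-\log u'_v|\le\theta(1/u_v+1/u'_v)$. Hence $(\log u_v)_v$ has $\ell_q$-sensitivity at most $2\theta$, and Step 2 is $8\theta$-DP or $32\theta^2$-zCDP.

Since $\sum_v\sigma_v^{-q}=1$, for fixed $g$ the vector $(u_v/\sigma_v)_v$ also has $\ell_q$-sensitivity at most $2\theta$. In total the algorithm is $10\theta$-DP for $q=1$ and $34\theta^2$-zCDP for $q=2$. In the second case, $34\theta^2+12\theta\sqrt{\log(1/\delta)}\le\varepsilon$. □

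### A.2. Proof of Theorem 2

**Lemma 2.** *If $u,\sigma>0$ and $|y-u|\le\zeta\sigma$, then $\hat y=\max\{y,\sigma\}$ satisfies $|\log(\hat y/u)|\le(1+\zeta)^2\sigma/u$.*

*Proof.* If $\hat y\ge u$, the left side is at most $(\hat y-u)/u\le(1+\zeta)\sigma/u$. Otherwise $u-\hat y\le\zeta\sigma\le\zeta\hat y$, and the left side is at most $\zeta\sigma/\hat y\le\zeta(1+\zeta)\sigma/u$. □

Clipping does not increase distances between logarithms. The error at $v$ is therefore at most the *noise* $|\log(\max\{y_v,\sigma_v\}/u_v)|$ plus the *bias* $\min\{\log(m+1),\log(u_v/(\theta a_v))\}$.

By Lemma 2, the expected total noise is $\lesssim\mathbb E\big[G^{1/q}\sum_vg_v^{1/(q+1)}/u_v\big]$. Put $S=\sum_vu_v^{-q/(q+1)}$. We have $\mathbb Eg_v^b\lesssim u_v^b$ for $|b|\le2$. By Minkowski's inequality, both $G$ and $\sum_vg_v^{1/(q+1)}/u_v$ have $L^2$ norm $O(S)$. Cauchy–Schwarz and Jensen then bound the noise by $O(S^{(q+1)/q})$. Since $u_r\ge\max\{\theta a_r,r^{1/q}\}$, this gives the second term of the theorem.

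For the bias, write $\log_+=\max\{0,\log\}$. Then

$$0\le\log\frac{u_r}{\theta a_r}\le\log\Big(1+\frac{1+w}{\theta a_r}\Big)\le2\log\Big(1+\frac{r^{1/q}}{\theta a_r}\Big)+\log_+\frac w{r^{1/q}} .$$

The last terms sum to at most $w^q$. By Lemma 1 this is dominated by the first term of the theorem. □

### A.3. Proof of Corollary 1

Put $k=V-L$. In the first sum of Theorem 2, ranks $r\le k$ contribute at most $k\log(1+\min\{m,k^{1/q}/\theta\})$. The other ranks contribute at most

$$L\log\Big(1+\frac{L^{1/q}}{\theta a_{(L)}}\Big)+L\log\frac VL\le\frac{L^{1+1/q}}{\theta a_{(L)}}+k .$$

Splitting the second sum at $k$ bounds the second term by $O(k+L^{1+1/q}/(\theta a_{(L)}))$ as well. Divide by $\|\phi\|_1\ge V$. □

## B. Details from Section 4

From now on $q=1$. Lemma 1 and $z_r\ge\max\{1,\theta a_r\}$ give

$$\sum_r\frac r{u_r}\le\Psi_2,\qquad\sum_r\frac1{z_r}\le\Psi_2,\qquad w\le4\Psi_2.\tag{2}$$

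### B.1. Private Rounding at Many Scales

A *rounding scheme* has a finite set of scales $s\in\{1,2,4,\dots\}$. For each scale it specifies:

- a function $\pi_s:\mathbb R^V\to[0,1]$ that is $O(1/s)$-Lipschitz in $\ell_\infty$;
- for each word $v$, distributions $f_{s,v}(\cdot|x)$ on $\mathbb Z$, indexed by $x\in\mathbb R$. Each $f_{s,v}(y|\cdot)$ is $C^2$ with second derivative $O(1/s^2)$. As $x$ ranges over any interval of length $s$, only $O(1)$ values $y$ receive positive probability.

The scheme defines a law $P_Z$ on outcomes $o=(o_s)_s$, independent across scales. With probability $1-\pi_s(z)$ we set $o_s=\bot$. Otherwise $o_s$ is a vector with independent entries $o_{s,v}\sim f_{s,v}(\cdot|z_v)$.

Let $d(Z,Z')$ be $\theta$ times the number of positions where $Z$ and $Z'$ differ. Then $\|z-z'\|_\infty\le d(Z,Z')$. For an integer $t\ge1$ put $\mathcal B(Z,t)=\{Z':d(Z,Z')\le t\}$. A scale is *low* if $s<32t$ and *high* otherwise. A high scale is *live* if $\pi_s(z')>0$ for some $Z'\in\mathcal B(Z,t)$. The scheme is *admissible* if the following hold for all $Z$ and $t$.

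**(L)** At most $e^{O(t)}$ tuples $(o_s)_{s\text{ low}}$ have positive probability under some corpus in $\mathcal B(Z,t)$.

**(H)** Each live scale has a set $A_s$ of $O(s)$ words such that, for $v\notin A_s$, the law $f_{s,v}(\cdot|x)$ is the same point mass for all $|x-z_v|\le t$. Moreover, the numbers $\ell_s=\log(3+2\sum_{v\in A_s}z_v)$ satisfy $\sum_{s\text{ live}}\sqrt{\ell_s/s}=O(1)$.

For a high scale put $\eta=(t/s)^2$ and $F_v(y|x)=\eta+(1-\eta)f_{s,v}(y|x)\ge f_{s,v}(y|x)$. Define a regularized likelihood and its oscillation under deletions:

$$Q_{s,t}(o_s|z)=\prod_vF_v(o_{s,v}|z_v),$$

$$\Omega_{s,t}(o_s|Z)=\max_{I\subseteq[m],\ \theta|I|\le t}\left|\log\frac{Q_{s,t}(o_s\,|\,z-\theta\sum_{i\in I}x_i)}{Q_{s,t}(o_s|z)}\right|.$$

Set $\Omega_{s,t}(\bot|Z)=0$.

**Lemma 3.** *Fix $Z$, $t$ and a live scale $s$ of an admissible scheme. Let $\mathcal O_v$ be the set of $y$ with $f_{s,v}(y|x)>0$ for some $|x-z_v|\le t$, and let $\mathcal O=\prod_v\mathcal O_v$. Then*

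$$\sum_{o_s\in\mathcal O}Q_{s,t}(o_s|z)\,e^{\Omega_{s,t}(o_s|Z)}\le e^{O(\Delta_s)},\qquad\Delta_s=\frac{t^2}s+t\sqrt{\frac{\ell_s}s}.$$

*Proof.* Words outside $A=A_s$ contribute the constant factor 1, so we ignore them. For the other words $|\mathcal O_v|=O(1)$.

A nonnegative function on $\mathbb R$ with $|f''|\le M$ satisfies $(f')^2\le2Mf$. Hence $\sqrt{F_v(y|\cdot)}$ is $O(1/s)$-Lipschitz. It is also at least $t/s$, so it changes by at most a constant factor over distance $t$. The same inequality gives

$$(\log F_v)'=O\big(1/(s\sqrt{F_v})\big),\qquad(\log F_v)''=O\big(1/(s^2F_v)\big).$$

Below, $F_v$ and $D_v=(\log F_v)'$ are evaluated at $x=z_v$ and viewed as functions of $y$. Put $\lambda=t+\sqrt{s\ell_s}$, and truncate by setting $\bar D_v=D_v\mathbf 1[F_v\ge\lambda^2/s^2]$. Then

$$t|D_v|=O(1),\qquad\lambda|\bar D_v|=O(1),\qquad F_v|D_v-\bar D_v|=O(\lambda/s^2).\tag{3}$$

Let $X_i=\sum_{v\in A\cap x_i}\bar D_v$ and $Y=\max_{\theta|I|\le t}\theta\sum_{i\in I}|X_i|$. Taylor's theorem gives, for a constant $C_0$,

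$$\Omega_{s,t}\le Y+\sum_{v\in A}\big(C_0\eta/F_v+t|D_v-\bar D_v|\big).$$

Define $\nu_v=F_v\exp(C_0\eta/F_v+t|D_v-\bar D_v|)$ and $\nu=\prod_{v\in A}\nu_v$. It suffices to bound $\sum_{\mathcal O}\nu e^Y$.

The exponent in $\nu_v$ is bounded. By (3), $\nu_v=O(F_v)$ and $\nu_v=F_v+O(t\lambda/s^2)$. Thus $\sum_y\nu_v\le1+O(t\lambda/s^2)$, and $\sum_{\mathcal O}\nu\le e^{O(t\lambda/s)}$.

Differentiating $\sum_{y\in\mathcal O_v}f_{s,v}(y|x)=1$ gives $\sum_yF_vD_v=0$. Together with (3), this shows that $\lambda|\sum_y\nu_v\bar D_v|=O(\lambda^2/s^2)$. We also have $\lambda^2\sum_y\nu_v\bar D_v^2=O(\lambda^2/s^2)$. Expanding the exponential yields $\sum_y\nu_ve^{\pm\lambda\bar D_v}\le1+O(\lambda^2/s^2)$. Hence for every document $i$,

$$\sum_{\mathcal O}\nu e^{\lambda|X_i|}\le2e^{O(\lambda^2/s)}.$$

Apply convexity of the exponential with weights $\theta/t$ on the elements of $I$ that meet $A$. These weights sum to at most 1, so

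$$e^{\lambda Y/t}\le1+\theta\sum_{i:\,x_i\cap A\ne\emptyset}e^{\lambda|X_i|}.$$

At most $\sum_{v\in A}z_v/\theta$ documents meet $A$. Therefore $\sum_{\mathcal O}\nu e^{\lambda Y/t}\le e^{\ell_s+O(\lambda^2/s)}$. By Hölder's inequality,

$$\sum\nu e^Y\le\Big(\sum\nu\Big)^{1-t/\lambda}\Big(\sum\nu e^{\lambda Y/t}\Big)^{t/\lambda}\le e^{O(t\lambda/s)+t\ell_s/\lambda}=e^{O(\Delta_s)}.\qquad\square$$

**Lemma 4.** *Every admissible scheme has an $O(\theta)$-DP mechanism with the following property. On each input $Z$, one can associate with its output $o$ an integer $T\ge1$ and a corpus $Z'\in\mathcal B(Z,T)$ such that $P_{Z'}(o)>0$ and $\mathbb ET^2=O(1)$.*

*Proof.* Put $\Omega_t(o|Z)=\sum_{s\text{ high}}\Omega_{s,t}(o_s|Z)$. By (H), $\sum_{s\text{ live}}\Delta_s=O(t)$. Lemma 3 and independence then give $\mathbb E_{P_Z}e^{\Omega_t}\le e^{C_1t}$ for a constant $C_1$.

Call $o$ *stable for $Z$* if $\Omega_t(o|Z)\le(C_1+2)t$ for all integers $t\ge1$. Let $\bar P_Z(o)$ equal $P_Z(o)$ on stable outcomes and zero elsewhere. By Markov's inequality, $\bar P_Z$ has mass at least $1-\sum_te^{-2t}\ge1/2$.

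We claim that for a constant $C_2$,

$$\sum_o\ \max_{Z'\in\mathcal B(Z,t)}\bar P_{Z'}(o)\le e^{C_2t}.\tag{4}$$

Let $Z'\in\mathcal B(Z,t)$ and let $o$ be stable for $Z'$. Deleting the positions where $Z$ and $Z'$ differ leads from $z$ and from $z'$ to the same vector. Therefore

$$\prod_sQ_{s,t}(o_s|z')\le e^{(C_1+2)t}\prod_sQ_{s,t}(o_s|z)\,e^{\Omega_{s,t}(o_s|Z)},$$

where both products range over high scales with $o_s\neq\bot$. The right side does not depend on $Z'$.

Now sum over $o$, one scale at a time. The low scales together contribute $e^{O(t)}$ by (L). High scales that are not live always output $\bot$. By Lemma 3, a live scale contributes at most

$$\max_{Z'}(1-\pi_s(z'))+e^{O(\Delta_s)}\max_{Z'}\pi_s(z')\le(1+O(t/s))\,e^{O(\Delta_s)},$$

with maxima over $\mathcal B(Z,t)$. Multiplying these bounds proves (4).

Put $K=C_2+1$. The mechanism samples $o$ with probability proportional to

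$$\max_{Z'}\ e^{-Kd(Z,Z')}\bar P_{Z'}(o),$$

where $Z'$ ranges over all corpora with $m$ documents. Replacing one document of $Z$ changes each weight, and their sum, by a factor at most $e^{K\theta}$. So the mechanism is $2K\theta$-DP.

Let $Z'$ attain the maximum for the sampled $o$, and put $T=1+\lfloor d(Z,Z')\rfloor$. The total weight is at least $1/2$. Hence (4) gives $\mathbb P[T=t]\le2e^{-K(t-1)}e^{C_2t}=O(e^{-t})$. □

### B.2. Estimating Large Counts

This is Step 3 of Algorithm 2. Let $R\ge2$ be the least power of two with $R\ge\log(3\Gamma)$. Let $\chi$ be the cubic B-spline. It is nonnegative and $C^2$, it vanishes outside $(-2,2)$, and its integer translates sum to 1.

The scheme has scales $R\le s\le V$, with $\pi_s=1$ and caps $M_s=\lceil s^4\Gamma\rceil$. At scale $s$, a word with $s\le\rho_v<2s$ and value $x$ draws $y\in\mathbb Z$ with probability $\chi(x/s-y)$ and reports $\min\{y,M_s\}$. All other words report 0.

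This scheme is admissible. For (L), at most $s$ words take part at scale $s$, and each has at most $5+2t/s$ possible reports. Summing over dyadic scales, $\sum_{s<32t}s\log(5+2t/s)=O(t)$. For (H), let $A_s$ consist of the participating words with $z_v\le s(M_s+1)+t$. The remaining participants surely report $M_s$. Then $\ell_s=O(R+\log s)$, so $\sum_{s\ge R}\sqrt{\ell_s/s}=O(1)$.

Run the mechanism of Lemma 4 and distinguish three kinds of words.

1. If $v$ takes part at scale $s$ and $o_{s,v}<M_s$, set $\sigma_v=\rho_v$ and $y_v=s\,o_{s,v}$.
2. If $v$ takes part at scale $s$ and $o_{s,v}=M_s$, set $\sigma_v=\rho_v^2$.
3. If $\rho_v<R$, set $\sigma_v=g_v^{1/2}\sum_{v':\rho_{v'}<R}g_{v'}^{-1/2}$.

For words of kinds 2 and 3, release $y_v=z_v+\sigma_v\xi'_v$. These words have $\sum1/\sigma_v\le3$, so the whole step is $O(\theta)$-DP.

**Lemma 5.** *With $\zeta_v=|y_v-z_v|/\sigma_v$, we have $\mathbb E\sum_v(1+\zeta_v)^2\sigma_v/u_v\lesssim\Psi_2+\Psi_4$.*

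*Proof.* Lemma 4 applies conditionally on $g$ and $\Gamma$.

*Kind 1.* Here $|y_v-z_v|\le2s+T$, so $\zeta_v\le3T$. Markov's inequality applied to $g_v/g_{v'}$ gives $\mathbb P[g_{v'}\le g_v]\lesssim\min\{1,u_v/u_{v'}\}$. By (2),

$$\mathbb E\sum_v\frac{\rho_v}{u_v}\lesssim\sum_{v,v'}\frac1{\max\{u_v,u_{v'}\}}\le2\sum_r\frac r{u_r}\le2\Psi_2 .$$

For the other kinds $\zeta_v=|\xi'_v|$ is fresh noise, so it suffices to bound $\mathbb E\sum\sigma_v/u_v$.

*Kind 2.* Here $z'_v>s(M_s-2)\ge M_s$, so $s^4\Gamma\le z_v+T\le2Tz_v$. Hence $\sigma_v/u_v\lesssim T/(\rho_v^2\Gamma)$. Since $z_1\le(1+|\xi_\Gamma|)\Gamma$, the expected sum is $O(1/z_1)=O(\Psi_2)$.

*Kind 3.* Put $h_v=u_v^{-1/2}e^{|\xi_v|/8}$, which bounds both $g_v^{-1/2}$ and $g_v^{1/2}/u_v$. Splitting by true rank and using Cauchy–Schwarz,

$$\sum_{\rho_v<R}\frac{\sigma_v}{u_v}\le\Big(\sum_{\rho_v<R}h_v\Big)^2\le2\Big(\sum_{r\le R}h_r\Big)^2+2R\sum_{r>R}h_r^2 .$$

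Given $R$, the right side has expectation $\lesssim(\sum_{r\le R}u_r^{-1/2})^2+\Psi_2$. Let $R_0=\max\{1,\lfloor\log(\theta a_1)\rfloor\}$. Then $R\lesssim(1+|\xi_\Gamma|)R_0$. As $u_r$ is nondecreasing, the squared sum has expectation $\lesssim(\sum_{r\le R_0}u_r^{-1/2})^2\le\Psi_4+1/z_1$. □

### B.3. Estimating Small Counts

This is Step 4 of Algorithm 2. For $z\in\mathbb R^V$ let $U(x)=|\{v:z_v\le x\}|$. Call $z$ *$s$-clear* if

$$\binom{U(x)}k\le e^{8x}\quad\text{whenever }x\ge4s\text{ and }U(s/2)\le k\le U(4s).$$

Let $\mathrm{dist}_s(z)$ be the $\ell_\infty$ distance to the set of $s$-clear vectors, which contains 0. Fix a $C^2$ function $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

The scheme has scales $s\le m+1$, with

$$\pi_s(z)=\mathrm{clip}_{[0,1]}\big(2-8\,\mathrm{dist}_s(z)/s\big).$$

At scale $s$, a word with value $x$ reports 1 with probability $\chi_0(x/s)$ and 0 otherwise. If $o_s\ne\bot$, we say that $s$ is *kept* and write $B_s$ for the set of words reporting 1. Whenever $P_{Z'}(o)>0$, each kept scale satisfies

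$$\{v:z'_v\le s\}\subseteq B_s\subseteq\{v:z'_v<2s\},\qquad\mathrm{dist}_s(z')<s/4.\tag{5}$$

In particular the sets $B_s$ form a chain.

**Lemma 6.** *This scheme is admissible.*

*Proof.* For (H), let $s$ be live and take $A_s=\{v:s-t\le z_v\le2s+t\}$. There is an $s$-clear vector $z^\circ$ within $s/4+t$ of $z$. Write $U^\circ$ for its counting function. Each $v\in A_s$ has $s/2<z_v^\circ\le4s$, so $|A_s|\le n:=U^\circ(4s)-U^\circ(s/2)$. Clearness with $x=4s$ and $k=U^\circ(4s)-\lfloor n/2\rfloor$ gives $2^{\lfloor n/2\rfloor}\le e^{32s}$. Thus $|A_s|=O(s)$ and $\ell_s=O(\log(2s))$, which proves (H).

For (L), there are at most $64t$ choices for the set of kept low scales $s_1>s_2>\cdots$. Put $s_0=32t$ and $B_{s_0}=\{v:z_v\le65t\}$, a notation used only in this proof. This set contains $B_{s_1}$.

Suppose that the chain has positive probability under some $Z'\in\mathcal B(Z,t)$. For $i\ge1$, choose an $s_i$-clear $z^\circ$ within $s_i/4$ of $z'$. By (5) and the definition of $B_{s_0}$,

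$$U^\circ(s_i/2)\le|B_{s_i}|\le U^\circ(4s_i),\qquad|B_{s_{i-1}}|\le U^\circ(4s_{i-1}).$$

Hence $\binom{|B_{s_{i-1}}|}{|B_{s_i}|}\le e^{32s_{i-1}}$, a condition that does not involve $Z'$.

For any $n$ and $M\ge1$, at most $2(1+\log_2M)$ sizes $k\in\{0,\dots,n\}$ satisfy $\binom nk\le M$. Given $B_{s_{i-1}}$, there are therefore $e^{O(s_{i-1})}$ choices for $B_{s_i}$. The product over $i$ is $e^{O(t)}$. □

Run the mechanism of Lemma 4, with associated $T$ and $Z'$. Add $\emptyset$ and $\mathcal V$ to the chain. The *blocks* are the nonempty differences of consecutive sets.

For each block release $\tilde\mu=\mu+b\xi$, where $\mu$ is the lower median of $z$ on the block and $\xi$ is fresh Laplace noise. Take $b=\sqrt{2s}$ for the block immediately above $B_s$, and $b=1$ for the block above the initial $\emptyset$. Medians have sensitivity $\theta$ and $\sum1/b\le4$, so Step 4 is $O(\theta)$-DP.

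**Lemma 7.** *For $x\ge1$, let $e(x)$ be the least size of the symmetric difference between $\{v:z_v\le x\}$ and a union of blocks. Then*

$$e(x)\lesssim\kappa_{U(x)}+T\min\{U(x),x\}.$$

*Proof.* Put $k=U(x)$ and $D=\lceil192(\kappa_k+x+T)\rceil$. The empty and full unions give $e(x)\le\min\{k,V-k\}$. Since $x+T\le2Tx$, it suffices to show that $e(x)\le D$ when $k>D$ and $V-k>D$.

For $j\ge k+D$ we have $\min\{k,j-k\}>\kappa_k$. By the definition of $\kappa_k$,

$$\log\binom jk<2\theta a_j\le2z_j.\tag{6}$$

As $\binom{k+D}k\ge2^D$, this gives $z_{k+D}>D/3$. Choose the scale $s$ with $4s<z_{k+D}\le8s$. Then $s>8(x+T)$, and

$$k\le U(s/2)\le U(4s)<k+D\le2k .$$

We claim that $z$ is $s$-clear. Let $x'\ge4s$ and $U(s/2)\le k'\le U(4s)$. Put $j=\max\{U(x'),k+D\}$, so that $z_j\le2x'$. The sequence $i\mapsto\log\binom ji$ is concave and vanishes at 0. With (6) we get

$$\log\binom{U(x')}{k'}\le\log\binom j{k'}\le2\log\binom jk\le8x',$$

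which proves the claim.

Since $\|z-z'\|_\infty\le T\le s/8$, it follows that $\pi_s(z')=1$. So $s$ is kept. By (5), $B_s$ contains $\{v:z_v\le x\}$ and lies inside $\{v:z_v\le4s\}$. Hence $e(x)<D$. □

**Lemma 8.** *With $l_v=\mathrm{clip}_{[1,W]}(\tilde\mu_v)$, we have $\mathbb E\sum_v|\log(l_v/\min\{z_v,W\})|\lesssim\Psi_2+\Psi_3$.*

*Proof.* Put $H=\min\{1,\sum_v1/z_v\}$. Then $\min\{U(x),x\}\le xH$, and

$$U(2W)\le(w+2W)\sum_v1/u_v\le(w+2W)H .$$

By (2), $wH$ and $\mathbb E[WH]\le(w+2)H$ are $O(\Psi_2)$. Note that $W$ is independent of Step 4.

First consider exact medians, and let $\mu_v$ be the median of the block of $v$. A block has $\mu\le x$ exactly when at least half its words have $z_v\le x$. So $\{v:\mu_v\le x\}$ attains $e(x)$. By Lemma 7,

$$\sum_v\left|\log\frac{\min\{\mu_v,W\}}{\min\{z_v,W\}}\right|=\int_1^We(x)\frac{dx}x\lesssim\sum_{k=1}^{V-1}\kappa_k\log\frac{z_{k+1}}{z_k}+TWH .$$

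Since $z_{k+1}/z_k\le a_{k+1}/a_k$, the expectation is $O(\Psi_3+\Psi_2)$.

Now consider the noise on one block. If $|b\xi|\le\mu/2$, it moves the logarithm of the clipped median by at most $\log2$, and not at all if $\mu\ge2W$. Otherwise it moves it by at most $\log(3|b\xi|)\le24|b\xi|^4/\mu^3$.

A word above $B_s$ has $s<z'_v\le2Tz_v$, so $b^2\le4T\mu$ for every block. The expected cost per word is thus $\lesssim\mathbf 1[\mu<2W]+T^2/\mu$. At least half of each block has $z_v\le\mu$. Summing gives $O(U(2W)+T^2\sum_v1/z_v)$, whose expectation is $O(\Psi_2)$. □

### B.4. Proof of Theorem 3

Steps 1 and 2 of Algorithm 2 cost $8\theta$ and $2\theta$. Steps 3 and 4 cost $O(\theta)$ each. By composition the algorithm is $C\theta$-DP for an absolute constant $C$.

For the error, the triangle inequality gives

$$\left|\log\frac{\tilde a_v}{a_v}\right|\le\log\frac{z_v}{\theta a_v}+\left|\log\frac{\max\{y_v,\sigma_v,W\}}{\max\{z_v,W\}}\right|+\left|\log\frac{l_v}{\min\{z_v,W\}}\right|.$$

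The first terms sum to at most $\Psi_1$, and Lemma 8 handles the last terms.

For the middle term, apply Lemma 2 to $\max\{y_v,W\}$ and $\max\{z_v,W\}$, which differ by at most $\zeta_v\sigma_v$. Since $u_v\le(2+|\xi_W|)\max\{z_v,W\}$, this term is at most $(2+|\xi_W|)(1+\zeta_v)^2\sigma_v/u_v$. The variable $\xi_W$ is independent of Step 3, so Lemma 5 completes the proof. □

### B.5. Proof of Theorem 4

We bound the error below by each $\Psi_i$ in turn. We may assume that the outputs $\tilde a_v$ are positive integers, since rounding to the nearest integer on the logarithmic scale at most doubles the error. Two lemmas are needed.

**Lemma 9.** *Let $X$ be a uniform $k$-subset of a set of size $j$. Let $Y$ be a random subset of the same set, with mutual information $I(X;Y)\le\frac12\log\binom jk$. Then $\mathbb E|X\triangle Y|\ge\min\{k,j-k\}/20$.*

*Proof.* By taking complements, assume $1\le k\le j/2$. Let $D=\mathbb E|X\triangle Y|$. Subadditivity and concavity of entropy give

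$$\frac k2\log\frac jk\le H(X|Y)\le H(X\triangle Y)\le D\log\frac{ej}D .$$

The right side increases with $D\le j$. Since $j/k\ge2$, it is smaller than the left side at $D=k/20$. □

We will apply this when all possible inputs differ in at most $\Delta$ documents. Group privacy then bounds the mutual information by $\theta\Delta$.

**Lemma 10.** *Let $X\in\mathbb Z^n$ be random and indexed by $n$ of the words. Run a mechanism on a random corpus with smoothed counts $a'_v$. Suppose that, for some $\gamma\le1/2$, the joint mass function of $X$ and the output satisfies*

$$f(x,\tilde a)\le e^{\gamma\|x-x'\|_\infty}f(x',\tilde a).$$

*Suppose also that for each of these words there is a constant $d_v$ such that $a'_v=X_v+d_v\le2a_v$ with probability at least $7/8$. Then, with sums over these words,*

$$\mathbb E\sum_v\left|\log\frac{\tilde a_v}{a'_v}\right|\gtrsim\frac{(\sum_va_v^{-1/2})^2}{\gamma+\sum_v1/a_v}.$$

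*Proof.* For each possible output, extend $\log f(\cdot,\tilde a)$ to a function on $\mathbb R^n$ that is $\gamma$-Lipschitz in $\ell_\infty$. Exponentiate and normalize to obtain a joint density $\bar f$. It is within a factor $e^\gamma$ of $f$ at the nearest lattice point.

Almost everywhere, $\sum_v|\partial_v\bar f|\le\gamma\bar f$. So the numbers $J_v=\sum_{\tilde a}\int|\partial_v\bar f|$ sum to at most $\gamma$.

An integrable, locally Lipschitz function $h\ge0$ on $\mathbb R$ satisfies $\sup h\le\frac12\int|h'|$. Apply this along lines in direction $v$. Under $\bar f$, the event $|x_v+d_v-\tilde a_v|\le2b$ then has probability at most $2bJ_v$.

Take $b_v=1/(4J_v)\ge1/2$. Returning to $f$, we get

$$\mathbb P[|X_v+d_v-\tilde a_v|\ge b_v]\ge e^{-\gamma}/2\ge1/4 .$$

With probability at least $1/8$, the error at $v$ is therefore at least $\log(1+b_v/(2a_v))\gtrsim\min\{b_v,a_v\}/a_v$. Finally $\sum_v1/\min\{b_v,a_v\}\le4\gamma+\sum_v1/a_v$, and Cauchy–Schwarz gives the claim. □

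**Varying a Count.** Fix a word $v$ and a positive integer $\Delta\le\min\{(m+1)/2,\ a_v+1/\theta\}$. Place $v$ in $\min\{c_v,m-\Delta\}$ fixed documents outside the first $\Delta$. Its occurrences in the first $\Delta$ documents remain free, and we say that $v$ has *slack* $\Delta$. With $i$ free occurrences its smoothed count is $a_v^-+i$, where $a_v/2\le a_v^-\le a_v$. Doing this for any set of words yields corpora in $\mathcal N_\theta(Z)$, because sorting preserves coordinatewise inequalities.

**The Term $\Psi_1$.** Give every word slack $\Delta=\lceil1/(2\theta)\rceil$. Compare the corpus with no free occurrences to the corpus with all of them. For any output, the two errors add up to at least $\sum_v\log(1+\Delta/a_v)\ge\Psi_1/2$. The two output laws are within a factor $e$ of each other. One of the expected errors is therefore at least $\Psi_1/(2+2e)$.

**The Term $\Psi_2$.** For each power of two $4\le n\le V$, give the words of rank $r\in(n/2,n]$ slack

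$$\Delta_r=\min\{\lceil a_r/3\rceil,\ \lfloor n/(12\theta)\rfloor\}.$$

Independently in each group, a uniform half of the words receives all its free occurrences, and the other half receives none. Decode each word to the nearer of its two possible values on the logarithmic scale. A decoding mistake costs at least $\frac12\log(1+\Delta_r/a_r)\gtrsim\min\{1,n/(\theta a_n)\}$.

Conditionally on the other groups, the information about group $n$ is at most $n/12\le\frac12\log\binom{n/2}{n/4}$. By Lemma 9, the expected error on this group is

$$\gtrsim n\min\Big\{1,\frac n{\theta a_n}\Big\}\gtrsim\sum_{n\le r<2n}\min\Big\{1,\frac r{\theta a_r}\Big\}.$$

Summing over groups covers all ranks $r\ge4$. The first three terms of $\Psi_2$ are $O(\Psi_1)$.

**The Term $\Psi_3$.** Assign ranks to words by a uniform permutation. Put the word of rank $r$ in documents $1,\dots,a_r-1$. This corpus has exactly the profile of $Z$, and the error equals

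$$\int_1^\infty\big|\{v:a'_v\le x\}\,\triangle\,\{v:\tilde a_v\le x\}\big|\,\frac{dx}x .$$

Fix $k$ with $\kappa_k>0$, an index $j$ attaining $\kappa_k$, and $x\in[a_k,a_{k+1})$. Condition on the words assigned to ranks above $j$. The first set in the integrand is then a uniform $k$-subset of the remaining $j$ words.

All consistent corpora agree outside the first $a_j-1$ documents. The information is thus at most $\theta a_j\le\frac12\log\binom jk$. By Lemma 9, the symmetric difference has expected size at least $\kappa_k/20$. Integrating gives $\Psi_3/20$.

**The Term $\Psi_4$.** If $\theta a_1$ is below a large absolute constant, then $\Psi_4\lesssim\Psi_2$. Otherwise put

$$n=\min\{V,\lfloor\log(\theta a_1)\rfloor\},\qquad\Delta=\lfloor a_1/2^{n+2}\rfloor .$$

Give the $n$ rarest words slack $2^{n+1}\Delta\le a_1/2$. Among the free documents, reserve a separate group of $2\Delta$ for each nonempty $S\subseteq[n]$.

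Draw independent integers $N_S$ with $\mathbb P[N_S=i]\propto e^{-\theta|i|}$. Insert the words of $S$ into the first $\Delta+\mathrm{clip}_{[-\Delta,\Delta]}(N_S)$ documents reserved for $S$. Put $X=\sum_SN_S\mathbf 1_S$.

Since $2^n\le(\theta a_1)^{0.7}$, some $N_S$ is clipped with probability at most $2^{n+1}e^{-\theta\Delta}\le1/8$. If none is clipped, then $a'_v\le2a_v$ equals $X_v$ plus a constant.

Increasing $N_S$ by one adds $\mathbf 1_S$ to $X$. It changes the prior by a factor at most $e^\theta$, and it changes at most one document. Every vector in $\{-1,0,1\}^n$ is a difference of two indicator vectors, so Lemma 10 applies with $\gamma=4\theta$. As $\sum_{r\le n}1/a_r\le n/a_1\le\theta$, the expected error is $\gtrsim\Psi_4$.

All four constructions lie in $\mathcal N_\theta(Z)$, and $\max_i\Psi_i\ge\Phi_\theta(Z)/4$. □

### B.6. Proof of Theorem 5

Two count vectors in $\{0,\dots,m\}^V$ at $\ell_\infty$ distance 1 are realized by neighboring corpora. To see this, let the first document carry all differences, which is possible because the smaller of two differing counts is at most $m-1$. The output probabilities of a count-based $\varepsilon$-DP mechanism therefore change by a factor at most $e^{\varepsilon\|c-c'\|_\infty}$.

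Draw independent integers $X_v$ with $\mathbb P[X_v=i]\propto e^{-8|i|/a_v}$. Let $a'_v$ be $a_v$ plus the value of $X_v$ clipped to $[-\lfloor a_v/2\rfloor,\lfloor a_v/2\rfloor]$. Since $2a_V\le m$, these are the smoothed counts of a corpus in $\mathcal N_\varepsilon(Z)$. Each coordinate is clipped with probability at most $2e^{-4}<1/8$. Lemma 10, with $\gamma=\varepsilon+8\sum_v1/a_v\le2\varepsilon$, gives the result. □
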